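# Bottom-up Evaluation of Function-Free Affine Logic: Decidable Quantifier Patterns and Optimal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bozzano, Delzanno and Martelli proved that bottom-up evaluation terminates on the monadic, function-free programs of the linear logic language LO$_\forall$. We extend their theorem to the *layered* sentences of first order affine logic. These sentences are function-free, but they may use every connective, both exponentials, and predicates of any arity. Outside monadic LO$_\forall$ clauses, their existential quantifiers must be independent of all other quantifiers.

Let $k$ bound the chains of dependent universal quantifiers outside such clauses. Provability is $\mathbf F_{\omega\cdot2}$-complete for $k=1$ and $\mathbf F_{\Omega_k}$-complete for $k\ge2$, where $\Omega_k$ is a tower of $k$ $\omega$'s. It is $\mathbf F_{\varepsilon_0}$-complete when $k$ is unbounded. Together with three undecidability results, this classifies all the function-free fragments defined by a factor-closed set of dependency patterns. For the original monadic programs we obtain an optimal, double-Ackermannian bound on the number of fixpoint iterations.

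## 1 Introduction

Safety properties of many infinite-state systems can be checked by computing, backwards, the states from which an error is reachable. Bozzano, Delzanno and Martelli (2004) gave this computation a logical meaning. They describe a system by a program $P$ of LO$_\forall$, a multiset-based logic programming language in which universal goals create fresh names. The backward search then becomes the iteration of a symbolic operator $S_P$, whose least fixpoint represents all provable goals.

Their termination theorem says that the iteration stabilizes if $P$ is *monadic*, that is, if it has no function symbols and no predicate of arity above one. It gives no bound on the number of iterations.

**From LO to Affine Logic.** Weakening is admissible in LO$_\forall$, so the theorem yields a decidable fragment of first order *affine* logic, which is linear logic with weakening. The fragment is narrow. Goals cannot contain $\otimes$, $\oplus$, $\exists$ or exponentials, so a computation can neither divide its resources nor install new clauses. Weakening must be kept if we want all the connectives, since full linear logic is undecidable already in the propositional case (Lincoln et al. 1992).

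**Dependencies between Quantifiers.** In the full language, restricting arities no longer ensures decidability: a stored formula that mentions two names acts as a binary relation. We therefore look at the quantifiers. Say that $y$ *depends* on $x$ if $x$ is free in the subformula that binds $y$. A chain of dependencies spells a word over $\{\forall,\exists\}$, and these words form the *pattern* of a sentence.

**Our Contribution.** All formulas are function-free and in negation normal form.

1. We define a terminating bottom-up evaluation for *layered* sentences. Outside monadic LO$_\forall$ clauses, their patterns contain only $\exists$ and words $\forall^j$ (Theorem 5.4). They include all monadic LO$_\forall$ programs, all one-variable sentences, and all $\exists$-free sentences of any arity.

2. Let $W$ be a nonempty set of words closed under factors. We classify provability for the sentences whose pattern is contained in $W$ (Theorem 6.4). The first row below follows at once from the known propositional result. In the next three rows, $W\subseteq\{\exists\}\cup\forall^*$.

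   | Words in $W$ | Provability |
   |---|---|
   | no $\forall$ | Tower-complete |
   | $\forall$ but not $\forall^2$ | $\mathbf F_{\omega\cdot2}$-complete |
   | $\forall^k$ but not $\forall^{k+1}$, $k\ge2$ | $\mathbf F_{\Omega_k}$-complete |
   | every $\forall^k$ | $\mathbf F_{\varepsilon_0}$-complete |
   | $\forall$, and one of $\exists\exists$, $\exists\forall$, $\forall\exists$ | undecidable |

3. On monadic programs, the original operator $S_P$ stabilizes within double-Ackermannian many steps, and no bound from a lower level of the fast-growing hierarchy holds (Corollaries 5.5 and 6.5).

### 1.1 Outline of the Paper

Section 2 discusses earlier work and Section 3 introduces the logic. Section 4 defines the bottom-up semantics, whose convergence is bounded in Section 5. Section 6 proves the lower bounds and the classification. Appendix A recalls the ordinals and complexity classes that we use, and Appendix B proves three technical lemmas.

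## 2 Related Works

Propositional affine logic is decidable (Kopylov 1995) and Tower-complete (Lazić and Schmitz 2015). First order linear logic without exponentials is decidable (see Lincoln and Scedrov 1994). The closest result that combines quantifiers with exponentials is the theorem of Bozzano et al. (2004). We know of no earlier decidability proof for the one-variable or the $\exists$-free fragment of full affine logic.

On the side of concurrency, monadic programs without $\&$ are close to $\nu$-Petri nets (Rosa-Velardo and de Frutos-Escrig 2011). Lazić and Schmitz (2016) proved that coverability in these nets is $\mathbf F_{\omega\cdot2}$-complete. Their upper bound exploits an invariant of the backward search, called star-monotonicity. That idea underlies our Proposition 5.3. We recast it without ideals, in the manner of Rackoff (1978), and apply it to branching proofs over nested names.

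Well quasi-orderings on trees of bounded height are familiar from depth-bounded processes (Meyer 2008; Rosa-Velardo and Martos-Salgado 2012) and nested counter systems (Decker and Thoma 2016). These models rewrite one configuration at a time, with no splitting of contexts and no promotion rule. The general length bounds for such trees (Rosa-Velardo 2017; Balasubramanian and Schmidt 2026) give only the level $\mathbf F_{\Omega_{k+1}}$ for the trees that we use at depth $k$. Our Lemma 5.2 is a variant of the residual technique behind those bounds (Schmitz and Schnoebelen 2011).

Two further ideas are borrowed. Lemma 3.4 is a special case of focusing (Andreoli 1992), which we prove in the form needed here. The merging of identical subtrees in Theorem 5.4 parallels the treatment of positive quantification in intuitionistic logic (Mints 1968; Dowek and Jiang 2006).

## 3 First Order Affine Logic

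**Definition 3.1 (Formulas and Sequents).** A term is a variable, a constant, or one of infinitely many *names*. Formulas are built from atoms $a$, negated atoms $a^\perp$ and the units $\mathbf 1,\bot,\top,\mathbf 0$ by $\otimes,⅋,\&,\oplus,!,?,\forall,\exists$. A *sentence* has neither free variables nor names. A *sequent* is a finite multiset of formulas without free variables.

Only the constants of the sentence under study are treated as constants. Any others count as names. A *renaming* is an injective map on names. The axioms are the sequents $\Gamma,a,a^\perp$ and $\Gamma,\top$ and $\Gamma,\mathbf 1$. The other rules are:

$$
\frac{\Gamma}{\Gamma,\bot}\qquad
\frac{\Gamma,A,B}{\Gamma,A⅋B}\qquad
\frac{\Gamma,A\quad\Gamma,B}{\Gamma,A\&B}\qquad
\frac{\Gamma,A_i}{\Gamma,A_1\oplus A_2}\qquad
\frac{\Gamma,A\quad\Delta,B}{\Gamma,\Delta,A\otimes B}
$$

$$
\frac{\Gamma,A[c/x]}{\Gamma,\forall xA}\qquad
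\frac{\Gamma,A[t/x]}{\Gamma,\exists xA}\qquad
\frac{\Gamma,A}{\Gamma,?A}\qquad
\frac{\Gamma,?A,?A}{\Gamma,?A}\qquad
\frac{?\Gamma,A}{\Delta,?\Gamma,!A}
$$

Here $t$ is a constant or a name, and the *eigenvariable* $c$ is a name absent from the conclusion. The last three rules are *dereliction*, *contraction* and *promotion*. The formulas of a conclusion outside its contexts are *principal*. The *height* of a proof is the largest number of rules, axioms included, on a branch.

### 3.1 Clauses and Backchaining

**Definition 3.2 (Clauses).** A *clause* is a formula

$$
[\bar x: a_1⅋\cdots⅋a_m\Leftarrow G]\;=\;?\exists\bar x\,\bigl(a_1^\perp\otimes(\cdots\otimes(a_m^\perp\otimes G))\bigr),
$$

where $m\ge0$ and the main connective of $G$ is neither $\exists$ nor $\otimes$. We omit an empty $\bar x$. A *monadic clause* is a clause that is a sentence, has only atoms of arity at most one, and has a body $G$ built from unnegated atoms, $\top$ and $\bot$ by $⅋,\&,\forall$.

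A clause is the one-sided form of a reusable implication. Thus a monadic LO$_\forall$ program is a finite collection of monadic clauses. General clauses may have free variables and may occur inside other clauses.

The *branches* of a formula are the multisets obtained by decomposing it as follows:

$$
\begin{aligned}
&br(\top)=\emptyset,\qquad br(\bot)=\{\epsilon\},\qquad br(A\&B)=br(A)\cup br(B),\\
&br(A⅋B)=\{\Lambda+\Lambda'\mid\Lambda\in br(A),\ \Lambda'\in br(B)\},\qquad br(\forall xA)=br(A[c/x]).
\end{aligned}
$$

In all other cases $br(A)=\{\{A\}\}$. The names $c$ are pairwise distinct, and they occur neither in the formula being decomposed nor in the surrounding sequent.

Let $\mathcal C$ be a set of clauses such that $C\in\mathcal C$ if and only if $C\sigma\in\mathcal C$, for every map $\sigma$ from names to names. The system $\vdash_{\mathcal C}$ forbids dereliction on members of $\mathcal C$. Instead, for $C=[\bar x:a_1⅋\cdots⅋a_m\Leftarrow G]$ in $\mathcal C$, it has the rule

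$$
\frac{\Gamma,C,\Lambda\qquad\text{for every }\Lambda\in br(G\theta)}{\Gamma,C,a_1\theta,\dots,a_m\theta}\;bc
$$

where $\theta$ maps $\bar x$ to constants and names.

**Lemma 3.3.** *Let $\sigma$ map names to names. A proof of $\Gamma$ in $\vdash_{\mathcal C}$ yields a proof of $\Gamma\sigma,\Delta$ with the same tree of rules.*

*Proof.* By induction on the height, choosing eigenvariables afresh. The axioms, promotion and the instances of $bc$ without premises absorb $\Delta$. ∎

**Lemma 3.4 (Backchaining).** *A sequent is provable if and only if it is provable in $\vdash_{\mathcal C}$. Moreover, $\Gamma,G$ is provable if and only if $\Gamma,\Lambda$ is provable for every $\Lambda\in br(G)$.*

*Proof.* The proof is in Appendix B. ∎

### 3.2 Layered Sentences

We assume that the bound variables of a sentence are pairwise distinct.

**Definition 3.5 (Patterns).** Write $x\prec y$ if $x$ is free in the subformula $QyB$ that binds $y$. The *pattern* of a sentence is the set of words $Q_1\cdots Q_m$, $m\ge0$, such that there is a chain $x_1\prec\cdots\prec x_m$ with $x_i$ bound by $Q_i$.

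**Definition 3.6 (Layered Sentences).** Let $k\ge1$. A sentence is *$k$-layered* if, after its monadic clauses are replaced by $\bot$, every word of its pattern is $\exists$ or $\forall^j$ with $j\le k$. It is *layered* if it is $k$-layered for some $k$.

The $⅋$ of the clauses of a monadic LO$_\forall$ program is 1-layered. So is every sentence that can be written with one variable, because its quantified subformulas are closed. Every $\exists$-free sentence is layered.

**Example 3.7.** In the following locking protocol, servers $s$ are created at will and each server creates resources $r$:

$$
[\,\Leftarrow think]\ ⅋\ \bigl[\,\Leftarrow\forall s\,[\,\Leftarrow\forall r\,(free(s,r)⅋D)]\bigr].
$$

Here $D$ is the $⅋$ of the three clauses

$$
\begin{gathered}
{}[think⅋free(s,r)\Leftarrow use(s,r)],\qquad
[use(s,r)\Leftarrow think⅋free(s,r)],\\
[use(s,r)⅋use(s,r)\Leftarrow\top].
\end{gathered}
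$$

A proof of this sentence would be a run violating mutual exclusion. The sentence uses binary predicates and installs clauses during the computation. It is 2-layered.

## 4 A Bottom-up Semantics for Layered Sentences

In Sections 4 and 5 we fix a $k$-layered sentence $\varphi$ and put $n=|\varphi|+k$. We work in $\vdash_{\mathcal C}$, where $\mathcal C$ is the set of monadic clauses of $\varphi$.

### 4.1 Sequents as Trees

A *part* of $\varphi$ is a subformula that does not lie strictly inside a monadic clause. If $\forall xB$ is a part, let $\lambda(x)\le k$ be the number of variables in a longest chain ending at $x$.

Take new variables $z_1,\dots,z_k$. For $0\le j\le k$, the finite set $\mathcal L_j$ consists of:

- the formulas obtained from a part by replacing each free universal variable $x$ by $z_{\lambda(x)}$, provided that $\lambda(x)\le j$ for all such $x$, and each free existential variable by a constant or one of $z_1,\dots,z_j$;
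- the atoms of arity at most one built from the predicates of $\varphi$, its constants and $z_1,\dots,z_j$.

**Definition 4.1 (Trees).** A *node of level $j$* is a finite multiset of *items*. Each item is a formula of $\mathcal L_j$ or, if $j<k$, a node of level $j+1$. A *tree* is a node of level 0, and a *component* is a node of level 1. The size $|v|$ of an item counts the nodes and formula occurrences in it.

Formulas are ordered by equality. For nodes, $v\le w$ holds if some injection maps each item of $v$ to a greater or equal item of $w$. Trees are well quasi-ordered by $\le$ (Higman 1952).

A tree $M$ determines a sequent $seq(M)$ up to renaming. Give distinct names to all nodes other than the root. In each formula, replace $z_i$ by the name of the node of level $i$ on the path to that formula. Then collect all the formulas. We call the sequents so obtained *$\varphi$-sequents*. The sequent $\{\varphi\}$ is one of them.

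If $M\le M'$, then $seq(M)$ is included in $seq(M')$ up to renaming. Conversely, deleting formulas and then empty nodes shows:

> (∗) A sub-multiset of $seq(M)$ with $m$ formulas equals $seq(M')$ for some $M'\le M$ of size at most $1+(k+1)m$.

**Lemma 4.2.** *If the conclusion of a rule is a $\varphi$-sequent, so are its premises.*

*Proof.* The proof is in Appendix B. ∎

### 4.2 An Effective Fixpoint Operator

A set $I$ of $\varphi$-sequents is *upward closed* if it contains every $\varphi$-sequent that includes a renaming of a member. We identify such a set with the upward closed set of trees $\{M\mid seq(M)\in I\}$. We call it *$m$-based* if each member includes a member with at most $m$ formulas. These small members form a *basis*, which is finite up to renaming.

**Definition 4.3 (Fixpoint Operator).** $T_\varphi(I)$ is the set of $\varphi$-sequents that are conclusions of a rule with all its premises in $I$. We write $T_\varphi{\uparrow}i$ for $T_\varphi^i(\emptyset)$.

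Put $b=2^{n+1}$.

**Lemma 4.4.** *If $I$ is upward closed and $m$-based, with $m\ge1$, then $T_\varphi(I)$ is upward closed and $bm$-based. This remains true if only some of the rules are used.*

*Proof.* Suppose that we enlarge a conclusion to another $\varphi$-sequent. After renaming eigenvariables, the same rule applies, with premises that include renamings of the old ones. They are $\varphi$-sequents by Lemma 4.2, so they lie in $I$.

For the bound, note that a rule has at most $2^n$ premises and at most $2^n$ principal formulas. In each premise choose a member of $I$ with at most $m$ formulas. Delete from the conclusion every non-principal occurrence that was chosen in no premise. The rule still applies, and each new premise includes the chosen member of $I$. At most $2^nm+2^n\le bm$ formulas remain. ∎

**Proposition 4.5 (Soundness and Completeness).** *The set $T_\varphi{\uparrow}i$ consists of the $\varphi$-sequents with a proof of height at most $i$. A basis for it can be computed in time primitive recursive in $n+i$. The least fixpoint of $T_\varphi$ is the set of $\varphi$-sequents provable in affine logic.*

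*Proof.* The first claim follows from Lemma 4.2 by induction, and the last then follows from Lemma 3.4. By Lemma 4.4, $T_\varphi{\uparrow}(i+1)$ is $b^{i+1}$-based. To compute its basis, enumerate the $\varphi$-sequents with at most $b^{i+1}$ formulas, using (∗). Up to renaming, each is the conclusion of finitely many rule instances, whose premises can be compared with the previous basis. All these searches have primitive recursive bounds. ∎

## 5 Bounding the Evaluation

Put $\alpha_1=\omega\cdot2$, $\alpha_k=\Omega_k$ for $2\le k<\infty$, and $\alpha_\infty=\varepsilon_0$. We first measure bad sequences of items by ordinals. We then show that the evaluation only needs bad sequences of two restricted kinds.

### 5.1 Cells and Bad Sequences

**Definition 5.1 (Cells).** A *cell* is an expression denoting a set of items.

- A formula is a cell of size 1 and rank 0. It denotes itself.
- If $X_1,\dots,X_p,Y_1,\dots,Y_q$ are cells, so is $\langle X_1,\dots,X_p;Y_1,\dots,Y_q\rangle$. It denotes the multisets consisting of one item from each $X_i$ and any number of items from $Y_1\cup\dots\cup Y_q$. Its size is one plus the sum of the sizes of the $X_i$ and $Y_j$. Its rank is the natural sum of the ordinals $rk(X_i)$ and $\omega^{rk(Y_j)}$.

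The nodes of level $j$ form a cell $N_j$, where $N_k=\langle\,;\mathcal L_k\rangle$ and $N_j=\langle\,;\mathcal L_j,N_{j+1}\rangle$ for $j<k$. By downward induction, $rk(N_j)<\Omega_{k-j+1}$.

Let $\rho=rk(N_1)\ge1$, and let $\rho^*$ be the least power of $\omega$ above $\rho$. If $k=1$, then $\rho$ is finite and $\rho^*=\omega$. If $k\ge2$, then $\rho^*<\Omega_k$, because $\Omega_{k-1}$ is a limit ordinal. In both cases

$$\rho^*+\rho<\alpha_k.\tag{1}$$

The trees with exactly $t$ components form the cell $Z_t=\langle N_1,\dots,N_1;\mathcal L_0\rangle$, with $t$ copies of $N_1$. Its rank is below $\rho^*$.

**Lemma 5.2.** *Let $v$ belong to a cell $X$, and let $u\ge\max(2,|v|,|X|)$. Then $\{w\in X\mid v\not\le w\}$ is covered by finitely many cells of rank below $rk(X)$ and of total size at most $u^{5u}$.*

*Proof.* The proof is in Appendix B. ∎

A *cover* $\mathcal K$ is a finite multiset of cells. Let $|\mathcal K|$ be its total size, and let $o(\mathcal K)$ be the natural sum of the ordinals $\omega^{rk(X)}$ for $X\in\mathcal K$. Written in Cantor normal form without coefficients, $rk(X)$ has fewer than $|X|$ occurrences of $\omega$. Hence $\|o(\mathcal K)\|\le|\mathcal K|$.

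To *update* $\mathcal K$ by an item $v\in\bigcup\mathcal K$, replace one cell containing $v$ by the cells of Lemma 5.2. This strictly decreases $o(\mathcal K)$. It keeps covered every $w\in\bigcup\mathcal K$ with $v\not\le w$. We can therefore update successively by all the members of a bad sequence in $\bigcup\mathcal K$.

### 5.2 Chains of Upward Closed Sets

If $\Theta$ is a finite multiset of components, $M+\Theta$ is the tree obtained by adding them to the root of $M$.

**Proposition 5.3.** *There is a strictly increasing primitive recursive function $g$, independent of $\varphi$ and $k$, with the following property. Let $U_0\subseteq U_1\subseteq\cdots$ be upward closed sets of trees, and let $\kappa\ge|N_0|$. Assume:*

- *(H1) The minimal trees of $U_i$ have size at most $\kappa^{i+1}$.*
- *(H2) For each $M\in U_{i+1}\setminus U_i$ there are $M_1,\dots,M_p\in U_i$, $p\ge1$, such that for all $h$ and $\Theta_1,\dots,\Theta_p$: if $M_j+\Theta_j\in U_h$ for every $j$, then $M+\Theta_1+\dots+\Theta_p\in U_{h+1}$.*

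*Then the chain is constant from index $F_{g,\alpha}(g(\kappa))$ on, both for $\alpha=\alpha_k$ and for $\alpha=\varepsilon_0$.*

*Proof.* Since trees are well quasi-ordered, the chain is constant from some least index $\ell$. Assume $\ell\ge1$. Let $V$ be the finite set of components of the minimal trees of $U_0,\dots,U_\ell$.

For $S\subseteq V$, we measure how soon a tree enters the chain when components from $S$ can be added freely:

$$r_S(M)=\min\{i\mid M+\Theta\in U_i\text{ for some finite multiset }\Theta\text{ over }S\},$$

with $\min\emptyset=\infty$. This value does not increase when $M$ or $S$ grows. It is unchanged when components from $S$ are added to $M$. Let $L(S)\le\ell$ be the largest finite value of $r_S$. Then $L(\emptyset)=\ell$.

*Step 1: if $S\subseteq S'$, then $L(S')\le L(S)$.* Suppose that $r_{S'}(M)=i$ is witnessed by $\Theta$. Then $i\ge r_S(M+\Theta)\ge r_{S'}(M+\Theta)=i$. So $r_S$ also takes the value $i$.

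*Step 2: for every $i\le L(S)$ there is a tree $M$ with $r_S(M)=i$, of size at most $\kappa^{i+1}$, whose components all lie in $V\setminus S$.*

We first show that the finite values of $r_S$ have no gaps. Let $r_S(M)=i+1$. After adding components from $S$, we have $M\in U_{i+1}\setminus U_i$. Take $M_1,\dots,M_p$ from (H2). They satisfy $r_S(M_j)\le i$. If all these inequalities were strict, (H2) with $h=i-1$ would give $r_S(M)\le i$. So some $r_S(M_j)$ equals $i$.

Now let $r_S(M)=i$, where we may assume $M\in U_i$. Choose $M'\le M$ minimal in $U_i$. Then $i\ge r_S(M')\ge r_S(M)=i$. Deleting from $M'$ its components in $S$ gives the required tree, by (H1).

*Step 3: a chain of subsets.* Choose a maximal $S$ with $L(S)=\ell$. As long as $S\ne V$, consider the strict supersets of $S$ on which $L$ is largest, and pass to a maximal one. Listing the chosen sets in reverse order gives

$$V=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_s.$$

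Put $t_j=L(S_j)$ and $t_{-1}=-1$. By maximality and Step 1, we have $t_0<\dots<t_s=\ell$ and

$$L(S')\le t_{j-1}\quad\text{whenever }S_j\subsetneq S'\subseteq V.\tag{2}$$

Each $S_j$ is downward closed in $V$. Indeed, adding to $S_j$ a component below one of its members leaves $r_{S_j}$ unchanged.

*Step 4: for $j\ge1$ there is $v_j\in S_{j-1}\setminus S_j$ of size at most $\kappa^{m+1}$, where $m=t_{j-1}$.*

Take $M$ with $r_{S_j}(M)=t_j$. Then $r_{S_{j-1}}(M)$ is finite, hence at most $m$. So some minimal tree $M'$ of $U_m$ embeds in $M+\Theta$, with $\Theta$ over $S_{j-1}$.

Let $\Theta'$ consist of the components of $M'$ that are mapped into $\Theta$. They belong to $S_{j-1}$ by downward closure, and $M'\le M+\Theta'$. Since $r_{S_j}(M)>m$, one of them lies outside $S_j$. This is $v_j$, and (H1) bounds its size.

The sequence $v_1,\dots,v_s$ is bad. For $j<j'$, the downward closed set $S_j$ contains $v_{j'}$ but not $v_j$.

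*Step 5: trees with few components.* For $t_{j-1}<i\le t_j$, let $M^i$ be the tree given by Step 2 for $S_j$ and $i$. We call these trees the $j$th *block*. Each block is a bad sequence, because $r_{S_j}$ increases strictly along it. The trees of block 0 have no components.

Let $j\ge1$, $m=t_{j-1}$ and $e=\kappa^{m+1}$. We claim that each tree $M$ of block $j$ has at most

$$H(e)=e\cdot2^{(e+3)^{2e}}$$

components. Call two components *equivalent* if they dominate the same components of size at most $e$. Such a small component can be written as a word of length at most $2e$ over $\mathcal L_k$ and two brackets, and $|\mathcal L_k|\le e$. Hence there are at most $2^{(e+3)^{2e}}$ equivalence classes.

If the claim fails, we can select $e$ equivalent occurrences of components in $M$. Let $v$ be one of them. Then $v\in V\setminus S_j$, so (2) gives $r_{S_j\cup\{v\}}(M)\le m$. Thus some minimal tree $M'$ of $U_m$ embeds in $M+\Theta+\{v,\dots,v\}$, with $\Theta$ over $S_j$.

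Consider the components of $M'$ that are mapped to a selected occurrence or to an added copy of $v$. By (H1) there are fewer than $e$ of them, each of size at most $e$. Each is therefore dominated by all $e$ selected occurrences, and we can remap them injectively to these occurrences. So $M'\le M+\Theta$ and $r_{S_j}(M)\le m$, a contradiction.

*Step 6: a descending sequence of ordinals.* Let $\mathcal O_j$ be the cover $\{N_1\}$ updated by $v_1,\dots,v_j$. For block $j$, start from the cover $\{Z_0,\dots,Z_{H(e)}\}$, or from $\{Z_0\}$ if $j=0$, and update it by the trees of the block. Let $\mathcal I_i$ be the cover obtained after the update by $M^i$. For $t_{j-1}<i\le t_j$ put

$$\gamma_i=\omega^{\rho^*}\cdot o(\mathcal O_j)+o(\mathcal I_i).$$

We have $o(\mathcal I_i)<\omega^{\rho^*}$ and $o(\mathcal O_j)\le\omega^\rho$. Inside a block $o(\mathcal I_i)$ decreases, and between blocks $o(\mathcal O_j)$ decreases. With (1), this gives

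$$\omega^{\alpha_k}>\gamma_0>\dots>\gamma_\ell.$$

Let $u_i=\max(\kappa^{i+2},|\mathcal O_j|,|\mathcal I_i|)$. Multiplication by $\omega^{\rho^*}$ only prefixes the exponents of $o(\mathcal O_j)$ with $\rho^*$, and $\|\rho^*\|\le\kappa+1$. Hence $\|\gamma_i\|\le u_i$.

Passing from $i$ to $i+1$ involves at most one update of each cover, by an item of size at most $u_i$. Before its update, the second cover may be restarted, with size at most $(H(u_i)+1)^2u_i$. Define

$$g(u)=y+y^{5y},\qquad\text{where }y=(H(u)+1)^2(u+2).$$

Lemma 5.2 gives $u_{i+1}\le g(u_i)$, and likewise $u_0\le g(\kappa)$. By Fact A.1, $\ell<F_{g,\alpha_k}(g(\kappa))$. Since $\kappa\ge k$, the same fact applies with $\Omega_{g(\kappa)+1}$ in place of $\alpha_k$. This gives $\ell<F_{g,\varepsilon_0}(g(\kappa))$. ∎

### 5.3 Termination for Layered Sentences

Condition (H2) says that components added to the premises can be carried down to the conclusion. Promotion does not allow this, so it needs a separate argument.

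**Theorem 5.4 (Termination).** *For every $k\ge1$ there is $p\in\mathscr F_{<\alpha_k}$ such that, for every $k$-layered sentence $\varphi$ and $n=|\varphi|+k$:*

1. *the iteration of $T_\varphi$ reaches its least fixpoint within $F_{\alpha_k}(p(n))$ steps;*
2. *a finite basis of all provable $\varphi$-sequents can be computed in time $F_{\alpha_k}(p(n))$.*

*With $\varepsilon_0$ in place of $\alpha_k$, one function $p$ works for all $k$. In particular, provability is in $\mathbf F_{\alpha_k}$ for $k$-layered sentences and in $\mathbf F_{\varepsilon_0}$ for layered sentences.*

*Proof.* Let $J_j$ be the set of $\varphi$-sequents having a proof with at most $j$ promotions on each branch, and put $J_{-1}=\emptyset$. Let $E_j$ be the set of $\varphi$-sequents that follow by promotion from a premise in $J_{j-1}$. These sets are upward closed and increase with $j$. By Lemma 4.2, $J_j$ is the closure of $E_j$ under the rules other than promotion.

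*Bounding the promotions.* Call a tree *reduced* if none of its nodes contains two equal items. We show that a minimal tree $M$ of $E_j$ is reduced. By minimality, $seq(M)$ has the form $?\Gamma,!A$, where the sequent $?\Gamma,A$ lies in $J_{j-1}$.

Suppose that a node of $M$ contains two equal items. Neither contains the unique $!$-formula of $M$. Delete one of them, obtaining a tree $M'$ with sequent $?\Gamma',!A$. Let $\sigma$ send the names of the nodes in the deleted item to the corresponding names in its twin, and fix all other names. Formulas outside the deleted item are unaffected by $\sigma$. So $(?\Gamma,A)\sigma$ consists of $?\Gamma',A$ and repetitions of formulas of $?\Gamma'$. By Lemma 3.3 and contraction, $?\Gamma',A$ lies in $J_{j-1}$. Hence $M'\in E_j$, contrary to minimality.

A reduced node is a set of formulas and reduced nodes of the next level. So some primitive recursive $R=R(n)$ bounds both the number and the size of the reduced trees. Each $E_j$ is determined by the reduced trees in it. Therefore $E_j=E_{j+1}$ for some $j\le R$. Then $J_j=J_{j+1}$, and both sequences are constant from there on. Thus $J_R$ contains every provable $\varphi$-sequent.

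*Bounding the steps between promotions.* Fix $j$. Let $U_0=E_j\cup T_\varphi(\emptyset)$. Obtain $U_{i+1}$ by adding to $U_i$ the $\varphi$-sequents that follow from it by one rule other than promotion. The union of this chain is $J_j$.

By Lemma 4.4, $U_i$ is upward closed and $b^{i+1}R$-based. By (∗), condition (H1) holds with $\kappa=(k+2)bR+|N_0|$, which has a primitive recursive bound in $n$.

For (H2), let $M\in U_{i+1}\setminus U_i$. Then $seq(M)$ follows, by a rule other than promotion, from premises $seq(M_1),\dots,seq(M_p)$ in $U_i$, with $p\ge1$. Suppose that $M_q+\Theta_q\in U_h$ for every $q$. Give the nodes of the $\Theta_q$ distinct new names, and let $\Lambda_q$ be the multiset of formulas contributed by $\Theta_q$.

- If the rule is $\otimes$, add $\Lambda_q$ to the $q$th premise.
- Otherwise, add $\Lambda_1+\dots+\Lambda_p$ to every premise.

The new premises are in $U_h$, by upward closure. The eigenvariable conditions still hold, and the new conclusion is $seq(M+\Theta_1+\dots+\Theta_p)$. This proves (H2).

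Let $\alpha$ be $\alpha_k$ or $\varepsilon_0$. Proposition 5.3 gives $J_j=U_\ell$ for $\ell=F_{g,\alpha}(g(\kappa))$, a number independent of $j$. By induction, $J_j\subseteq T_\varphi{\uparrow}(j+1)(\ell+1)$. So the fixpoint is reached within $(R+1)(\ell+1)$ steps. Proposition 4.5 and Fact A.2 now give both bounds. For the last assertion, note that a layered sentence $\varphi$ is $|\varphi|$-layered. ∎

We recover the theorem of Bozzano et al. in a quantitative form, for their own operator.

**Corollary 5.5.** *There is $p\in\mathscr F_{<\omega\cdot2}$ such that, for every monadic LO$_\forall$ program $P$, the iteration of $S_P$ reaches its least fixpoint within $F_{\omega\cdot2}(p(|P|))$ steps.*

*Proof.* Let $\varphi$ be the $⅋$ of the clauses of $P$, and let $\mathcal A$ be a multiset of atoms over its predicates. If we read the variables and eigenvariables of $\mathcal A$ as names, then $P,\mathcal A$ is a $\varphi$-sequent. Its proofs in $\vdash_{\mathcal C}$ use only $bc$ and contraction. The contractions can be dropped, because $bc$ retains its clause.

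The concrete operator $T_P$ of Bozzano et al. (2004, Section 4) performs exactly one $bc$ step, since its satisfiability judgment decomposes a body into its branches. So $\mathcal A\in T_P{\uparrow}i$ if and only if $P,\mathcal A$ has a proof of height at most $i$. Theorem 5.4 therefore bounds the iteration of $T_P$. Finally, the denotation of $S_P{\uparrow}i$ is $T_P{\uparrow}i$, because $[\![S_P(I)]\!]=T_P([\![I]\!])$ for every $I$ (ibid., Section 5). ∎

## 6 Lower Bounds and Undecidability

In this section $\mathcal C$ is the set of all clauses, and an empty $⅋$ stands for $\bot$. Each sentence that we construct has a single branch, consisting of atoms and clauses. The same holds for every clause body, except for one body $\top$. By Lemma 3.4, such a sentence is provable if and only if some sequence of $bc$ steps, starting from its branch, ends by using the clause with body $\top$. We may assume that no eigenvariable is reused.

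### 6.1 Simulating Nested Counters

A *nested reset counter system* of height $h$ acts on finite unordered trees of height at most $h$, labelled by states from a finite set. It has transitions of two kinds.

- An *update* $(p_0,\dots,p_i)\to(q_0,\dots,q_j)$, with $i,j\le h$, selects a path from the root labelled $p_0,\dots,p_i$. It relabels the node of depth $d$ by $q_d$ for $d\le\min(i,j)$. If $j>i$, it extends the path by new nodes labelled $q_{i+1},\dots,q_j$. If $j<i$, it deletes the node of depth $j+1$ with its subtree.
- A *reset* relabels such a path, with $i<h$. It also deletes all children of the last node that have a specified label, with their subtrees.

*Coverability* asks whether a given tree can reach one from which a given target is obtained by deleting subtrees. It is $\mathbf F_{\Omega_h}$-hard for each $h\ge1$ (Balasubramanian and Schmidt 2026, Theorem 2). It is $\mathbf F_{\varepsilon_0}$-hard when $h$ is part of the input (Decker and Thoma 2016, with the proof repaired by Balasubramanian and Schmidt).

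A *$\nu$-Petri net* acts on finite multisets of vectors of natural numbers. A transition selects a fixed number of distinct occurrences. From each it subtracts a prescribed vector, without going below zero, and then adds another. It also inserts prescribed new vectors. Coverability, with respect to multiset embedding, is $\mathbf F_{\omega\cdot2}$-hard (Lazić and Schmitz 2016).

The *root problem* asks whether a nested counter system without resets can lead from the one-node tree labelled $q_{in}$ to a tree with root label $q_{f}$.

**Lemma 6.1.** *The root problem at height $k+1$ is $\mathbf F_{\alpha_k}$-hard for every $k\ge1$. It is $\mathbf F_{\varepsilon_0}$-hard when the height is part of the input.*

*Proof.* The root label serves as a finite control, so we can execute fixed sequences of updates.

For $k=1$ we simulate a $\nu$-Petri net. A vector is a child of the root labelled *idle*, and its entries count the labels of its own children. To simulate a transition on $r$ vectors, relabel $r$ idle nodes by $1,\dots,r$. Remove and add the prescribed children, create the new vectors, and restore the label *idle*. One such sequence builds the initial configuration. Another subtracts the target vectors and enters $q_f$.

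For $k\ge2$ we simulate a system of height $k$ with resets, placing its tree below a new root. Updates are simulated directly. Resets use a lossy depth-first copy, a device from the two papers on nested counters cited above.

To simulate a reset of the label $p$, first relabel the path and put a mark on its last label. The control now stores $p$ and a word $w$ of at most $k+1$ labels, initially empty. Below the root we maintain one path labelled *old* and one labelled *new*, both of length $|w|$. There are two moves, each made of two updates.

- *Descend.* Choose a child, labelled $a$, of the end of the old path. Here $a$ is a simulated label, possibly marked, and $a\ne p$ if the last letter of $w$ is marked. Relabel the child *old*, extend the new path by a node, and append $a$ to $w$.
- *Ascend.* Delete the last node of the old path with its subtree. Give the last node of the new path the last letter of $w$, unmarked, and remove that letter from $w$. If $w$ becomes empty, resume the simulation.

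Each node is copied at most once. So the outcomes are the exact result of the reset and the trees obtained from it by deleting proper subtrees. Any step available in a smaller tree can be matched in a larger one, with a larger result. Hence these losses do not affect coverability.

A fixed traversal using only the new path builds the initial tree. A fixed traversal using only the old path checks that the target is covered and enters $q_f$. The construction takes elementary time, uniformly in $k$. ∎

**Proposition 6.2.** *The root problem at height $k+1$ reduces to provability of a sentence with predicates of arity at most one and pattern contained in $\{\forall^j\mid j\le k\}$. The reduction is elementary, uniformly in $k\ge1$. For $k=1$, the problem also reduces to provability in monadic LO$_\forall$.*

*Proof.* Nodes of depths $1,\dots,k$ will be names. Nodes of depth $k+1$ will be atoms on the name of their parent. For a state $q$, let $\langle q\rangle_0$ be a nullary atom $q^0$, let $\langle q\rangle_d=q^d(x_d)$ for $1\le d\le k$, and let $\langle q\rangle_{k+1}=q^{k+1}(x_k)$.

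We define $D_k,\dots,D_0$ in this order. The formula $D_m$ is the $⅋$ of the clauses

$$
\bigl[\langle p_0\rangle_0⅋\cdots⅋\langle p_i\rangle_i\Leftarrow\forall x_{m+1}\cdots\forall x_{m'}\,(\langle q_0\rangle_0⅋\cdots⅋\langle q_j\rangle_j⅋D_{m+1}⅋\cdots⅋D_{m'})\bigr],
$$

one for each update $(p_0,\dots,p_i)\to(q_0,\dots,q_j)$ with $\min(i,k)=m$. Here $m'=\min(j,k)$. The quantifiers and the $D$'s are absent if $m'\le m$. The sentence is

$$\langle q_{in}\rangle_0⅋D_0⅋[\langle q_f\rangle_0\Leftarrow\top].$$

The free variables of $D_m$ are among $x_1,\dots,x_m$. After the bound variables are renamed apart, a copy of $x_d$ therefore depends only on variables of smaller index. So the pattern is as claimed.

Along any sequence of $bc$ steps, the sequent represents a reachable tree as follows. It contains the label atom of every node. For every node of depth $m\le k$, it contains the clauses of $D_m$, instantiated with the names on the path to that node. Apart from the final clause, everything else is left over from deleted subtrees.

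A left-over clause can never be used. Its head requires a label atom for a name whose label was consumed at a deletion, and only a clause that consumes the label of an existing name can produce one. The usable clauses perform exactly the enabled updates and preserve the representation. Hence the final clause becomes usable exactly when the root label is $q_f$.

For $k=1$, remove $D_1$ from the bodies and state its clauses once, with $x_1$ as a clause variable. Their heads contain a label atom for $x_1$, so they apply to the same nodes as before. The result is a monadic LO$_\forall$ program. ∎

### 6.2 Simulating a Queue

**Proposition 6.3.** *Provability is undecidable for sentences with predicates of arity at most one in each of the following cases: the pattern consists of factors of $\exists\forall$; of factors of $\forall\exists$; or of $\forall$ and factors of $\exists\exists$.*

*Proof.* Consider a finite automaton with one FIFO queue, initially empty, whose transitions put or get a letter. It is undecidable whether a state $q_f$ is reachable from $q_{in}$ (see Brand and Zafiropulo 1983).

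For a letter $a$, let $K_a(x,y)$ be the $⅋$ of the clauses $[q⅋hd(x)\Leftarrow q'⅋hd(y)]$, one for each transition from $q$ to $q'$ that gets $a$. For a transition $\tau$ from $q$ to $q'$ that puts $a$, let $B=q'⅋tl(y)⅋K_a(x,y)$. According to the case, encode $\tau$ by

$$
\begin{array}{ll}
\exists\forall:&[x:q⅋tl(x)\Leftarrow\forall y\,B];\\[2pt]
\forall\exists:&\bigl[q\Leftarrow\forall y\,(n_\tau(y)⅋[x:n_\tau(y)⅋tl(x)\Leftarrow B])\bigr];\\[2pt]
\forall,\ \exists\exists:&[q\Leftarrow\forall y\,n_\tau(y)]\ ⅋\ [x,y:n_\tau(y)⅋tl(x)\Leftarrow B].
\end{array}
$$

Take the $⅋$ of these encodings with $q_{in}$, $hd(c_0)$, $tl(c_0)$ and $[q_f\Leftarrow\top]$, where $c_0$ is a constant. Its pattern is as stated.

Along a sequence of $bc$ steps there is always exactly one atom that is a state or has the form $n_\tau(c)$. In the second case $c$ is fresh, and the only possible step completes $\tau$.

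In the first case there are distinct terms $c_0,\dots,c_m$ such that the installed links are $K_{a_1}(c_0,c_1),\dots,K_{a_m}(c_{m-1},c_m)$. The other atoms are $tl(c_m)$ and $hd(c_h)$ for some $h\le m$. This represents the queue $a_{h+1}\cdots a_m$. A put extends the path by a fresh name. A get moves the head along the next link, and is possible only if that link exists and carries the right letter. So the sentence is provable if and only if $q_f$ is reachable. ∎

### 6.3 The Classification

**Theorem 6.4 (Classification).** *Let $W$ be a nonempty set of words over $\{\forall,\exists\}$, closed under factors. Consider provability in affine logic of the function-free sentences whose pattern is contained in $W$.*

1. *If $\forall\notin W$, it is Tower-complete.*
2. *If $W$ contains $\forall$ and one of $\exists\exists,\exists\forall,\forall\exists$, it is undecidable.*
3. *Otherwise, let $k=\sup\{j\mid\forall^j\in W\}$. The problem is $\mathbf F_{\omega\cdot2}$-complete if $k=1$, $\mathbf F_{\Omega_k}$-complete if $2\le k<\infty$, and $\mathbf F_{\varepsilon_0}$-complete if $k=\infty$.*

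*The upper bounds hold for arbitrary arities. The lower bounds hold for arity at most one.*

*Proof.* In case 1, proofs have no eigenvariables, so all their names can be replaced by one fixed constant. Each $\exists$ can then be expanded into a finite $\oplus$, at exponential cost. The problem is thus equivalent to propositional affine provability, which is Tower-complete (Lazić and Schmitz 2015).

Case 2 is Proposition 6.3. In case 3, closure under factors implies that every word of $W$ is $\exists$ or some $\forall^j$ with $j\le k$, and that all these $\forall^j$ are in $W$. Theorem 5.4 gives membership. Lemma 6.1 and Proposition 6.2 give hardness. ∎

**Corollary 6.5.** *Provability in monadic LO$_\forall$ is $\mathbf F_{\omega\cdot2}$-complete. No function in $\mathscr F_{<\omega\cdot2}$ bounds the number of iterations of $S_P$ on all monadic programs.*

*Proof.* Completeness follows from Theorem 5.4, Lemma 6.1 and Proposition 6.2. By Proposition 4.5 and the proof of Corollary 5.5, a bound in $\mathscr F_{<\omega\cdot2}$ would decide provability within a time bound from that class. This contradicts Fact A.2. ∎

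## 7 Conclusions

The termination theorem for monadic LO$_\forall$ extends to layered sentences, which allow all the connectives of affine logic and predicates of any arity. Among function-free fragments defined by factor-closed sets of patterns, those containing $\forall$ are decidable exactly when existential quantifiers take part in no dependency. In these cases the length of the chains of universal quantifiers determines the complexity, and bottom-up evaluation runs within the optimal class.

We have not treated function symbols, or finer restrictions on how dependent existential variables occur in atoms. Monadic clauses show that restrictions of the latter kind can restore decidability, and their classification remains open.

## Appendix A: Some Notations

**Multisets and Sequences.** Multiset union is written $+$ or with a comma, and $\epsilon$ is the empty multiset. A sequence $v_0,v_1,\dots$ is *bad* if $v_i\not\le v_j$ whenever $i<j$. A *factor* of a word is a contiguous subword.

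**Ordinals.** We put $\Omega_1=\omega$ and $\Omega_{k+1}=\omega^{\Omega_k}$. Their limit is $\varepsilon_0$. The *natural sum* merges Cantor normal forms. It is strictly monotone in each argument, and the ordinals below any $\omega^\beta$ are closed under it. For $\gamma<\varepsilon_0$ we have $\gamma<\omega^\gamma$. The *norm* $\|\gamma\|$ is the largest coefficient occurring at any depth in the Cantor normal form of $\gamma$.

**Complexity Classes.** We follow Schmitz (2016). For a strictly increasing function $g$ with $g(x)>x$, define

$$F_{g,0}=g,\qquad F_{g,\alpha+1}(x)=F_{g,\alpha}^{\,x+1}(x),\qquad F_{g,\mu}(x)=F_{g,\mu(x)}(x)\ \text{ for limits }\mu.$$

The fundamental sequences $\mu(x)$ are the standard ones, with $\varepsilon_0(x)=\Omega_{x+1}$. We write $F_\alpha$ when $g$ is the successor function.

For $\alpha\ge3$, the class $\mathscr F_{<\alpha}$ consists of the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathscr F_{<\alpha}$. Hardness refers to reductions in $\mathscr F_{<\alpha}$. Tower is $\mathbf F_3$, and *double-Ackermannian* refers to the level $\omega\cdot2$.

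**Fact A.1** (Schmitz 2014, Theorem 3.3). *Let $\alpha<\varepsilon_0$ and $x\ge\max(1,\|\alpha\|)$. If $\omega^\alpha>\gamma_0>\dots>\gamma_\ell$ and $\|\gamma_i\|\le g^i(x)$ for all $i$, then $\ell<F_{g,\alpha}(x)$.*

The cited theorem bounds the length by the Cichoń function $g_{\omega^\alpha}(x)$. This is at most the Hardy function $g^{\omega^\alpha}(x)=F_{g,\alpha}(x)$.

**Fact A.2** (Schmitz 2016, proof of Theorem 4.2, Lemma 4.6 and Section 5). *Let $\omega\le\alpha\le\varepsilon_0$, and let $f,g,e$ be primitive recursive, with $g$ as above. Then $f(F_{g,\alpha}(e(n)))\le F_\alpha(p(n))$ for some $p\in\mathscr F_{<\alpha}$. Moreover, no $\mathbf F_\alpha$-hard problem is decidable within a time bound from $\mathscr F_{<\alpha}$.*

## Appendix B: Proofs of Some Lemmas

**Proof of Lemma 3.4.** By induction on $G$, the rules for $\top,\bot,\&,⅋,\forall$ derive $\Gamma,G$ from the sequents $\Gamma,\Lambda$ with $\Lambda\in br(G)$. So $bc$ can be simulated: derive $\Gamma,C,G\theta$, apply $\otimes$ with the axioms $a_i\theta,a_i^\perp\theta$, and finish with $\exists$, dereliction and contraction.

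For the converse, we show that dereliction on members of $\mathcal C$ is admissible in $\vdash_{\mathcal C}$. From now on, provability refers to that system. We use the following principle.

> Fix a multiset $\Delta$ and a formula $A$ not beginning with $?$. Suppose that, for every $\Gamma$, the sequent $\Gamma,\Delta$ is provable whenever $\Gamma,A$ has a proof in whose last rule $A$ is principal. Then $\Gamma,\Delta$ is provable whenever $\Gamma,A$ is.

It holds by induction on the height. A non-principal occurrence of $A$ is either discarded by the last rule or passed unchanged to some of its premises. Rename the eigenvariables away from $\Delta$, replace $A$ by $\Delta$ in those premises, and reapply the rule. We apply the principle four times.

(i) We can replace $\bot$ by $\epsilon$, $A⅋B$ by $A,B$, a formula $A_1\&A_2$ by either $A_i$, and $\forall xA$ by $A[c/x]$. The principal cases are immediate, the last by Lemma 3.3. So if $\Gamma,G$ is provable, then so is $\Gamma,\Lambda$ for each $\Lambda\in br(G)$.

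(ii) If $\Delta,a$ is provable, we can replace $a^\perp$ by $\Delta$. Indeed, $a^\perp$ is principal only in an axiom. There $\Gamma$ contains $a$, so $\Gamma,\Delta$ is provable by weakening.

(iii) Let $C=[\bar x:a_1⅋\cdots⅋a_m\Leftarrow G]\in\mathcal C$. Put $G_{m+1}=G$ and $G_j=a_j^\perp\otimes G_{j+1}$. By downward induction on $j$, we can replace $G_j\theta$ by $C,a_1\theta,\dots,a_{j-1}\theta$. For $j=m+1$, use (i), weakening and $bc$. For $j\le m$, the principal case has premises $\Gamma_1,a_j^\perp\theta$ and $\Gamma_2,G_{j+1}\theta$. The second yields $\Gamma_2,C,a_1\theta,\dots,a_j\theta$, and (ii) combines this with the first.

(iv) Restore the quantifiers $\exists\bar x$ one at a time, from the inside. Every closed instance of each resulting formula can be replaced by $C$, since its principal case is the preceding statement.

In the end, provability of $\Gamma,\exists\bar x\,G_1$ implies that of $\Gamma,C$. So the two systems prove the same sequents, and (i) completes the second assertion. ∎

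**Proof of Lemma 4.2.** Let $seq(M)$ be the conclusion. If the name of a node does not occur in it, we choose that name outside the rule instance. We obtain a tree for each premise by deleting the formulas that it lacks and placing its new formulas.

- For a propositional or exponential rule, put the new formulas in the node of the principal formula. They are copies or immediate subformulas of it. They come from parts, since monadic clauses are never opened by dereliction.
- For the $\exists$ rule, the part $\exists xB$ is closed, because $x$ depends on no variable. If the witness is a constant, put the instance of $B$ at the root. If it is the name of a node of level $j$, put $B[z_j/x]$ in that node. Otherwise create a node of level 1 with that name and put $B[z_1/x]$ there.
- For $bc$, the new formulas are atoms of arity at most one. Place each according to its argument, as in the previous case. Nullary atoms go to the root.
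- For the $\forall$ rule, consider the part $\forall xB$ and let $j=\lambda(x)$. Its free variables $y$ are universal and satisfy $\lambda(y)<j$. If $j>1$, one of them has $\lambda(y)=j-1$. So in every case the path to the principal formula contains a node of level $j-1$. Give that node a new child, named by the eigenvariable, and put there the instance of $B$ with $z_j$ for $x$. The variables $z_i$ with $i<j$ keep their meaning. ∎

**Proof of Lemma 5.2.** We prove the bound $u^{5h}$ by induction on the nesting depth $h\le u$ of $X$. If $X$ is a formula, the set to be covered is empty.

Let $X=\langle X_1,\dots,X_p;Y_1,\dots,Y_q\rangle$. Write $v=\{v_1,\dots,v_p\}+\{y_1,\dots,y_r\}$ and $w=\{w_1,\dots,w_p\}+w'$ according to the definition of $X$. If $v\not\le w$, one of two cases occurs.

*Case 1: $v_i\not\le w_i$ for some $i$.* Then $w$ lies in a cell obtained from $X$ by replacing $X_i$ with one of the cells that the induction hypothesis gives for $X_i$ and $v_i$. The rank decreases.

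*Case 2: $\{y_1,\dots,y_r\}\not\le w'$.* Then some $y_l$ is dominated by fewer than $r$ items of $w'$, since otherwise an embedding could be chosen greedily. For each $l$ fix an index $j$ with $y_l\in Y_j$. Let $t<r$ be the number of items of $w'$ that lie in $Y_j$ and dominate $y_l$.

Modify $X$ by adding $t$ copies of $Y_j$ before the semicolon. After the semicolon, replace $Y_j$ with all the cells that the induction hypothesis gives for $Y_j$ and $y_l$. The new cell contains $w$. In its rank, the summand $\omega^{rk(Y_j)}$ has been replaced by finitely many smaller ordinals. So the rank decreases.

For the size, put $s=u^{5(h-1)}$. The cells of Case 1 have total size at most $u(su+s)\le2u^2s$. Case 2 gives at most $u^2$ cells, one for each pair $(l,t)$, each of size at most $u^2+s$. The total is at most $u^4+3u^2s\le u^5s$. ∎
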